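# Tight Risk Bounds for Large Margin Alignment When Only the Last Iterates Are Validated

Claude

*Autonomous unpublished manuscript*

***Abstract*—The alignment algorithm of Keshet, Shalev-Shwartz, Singer, and Chazan makes one passive-aggressive pass over $m$ examples and returns the iterate that does best on a validation set. Its risk bound assumes that every iterate is validated, while its advertised running time comes from validating only the last 50 or so. We determine, up to constant factors, the worst-case median risk of the best of the last $k$ iterates, for every $m$, $k$, and aggressiveness parameter $C$. The data are i.i.d. and separated with margin by a vector of norm at most $B$, where $B$ exceeds an absolute constant. The answer contains a term that does not decrease with $m$. With one event per signal and $C\ge1$, the risk is of order $\min\{1,B^2/k\}$, so the first $m-k$ examples bring no worst-case benefit. With arbitrarily many events and fixed $k$ and $B$, the best choice of $C$ gives order $\sqrt{\ln m/m}$, so the original $1/\sqrt m$ guarantee cannot be kept. The lower bounds use distributions that depend on the parameters, a feature dimension and a timing tolerance of order $m$, and tie-breaking toward the earliest start time.**

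***Index Terms*—Forced alignment, last iterate, lower bounds, online-to-batch conversion, passive-aggressive algorithms.**

## I. Introduction

In this paper we ask how much validation a large margin aligner needs. Keshet *et al.* [1] learn to align audio with phonemes or notes by one pass of the passive-aggressive algorithm [2]. They select one of the $m$ resulting weight vectors on held-out data and, using [3], bound its risk by a hinge loss plus $O(1/\sqrt m)$ and a validation term. Selection is far more expensive than training, because each candidate must decode the whole validation set. They therefore validate only about the last 50 iterates, and report that this sufficed in their experiments.

We show how far their guarantee extends to this shortcut. On separable data we give matching upper and lower bounds for every window size $k$ and every value of the parameter $C$. In one of our examples, all but a constant number of the iterates have zero risk and each of the last 50 has constant risk, however large $m$ is. This happens although the distance to a perfect weight vector never increases.

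Most earlier work on last iterates concerns convex objective values under prescribed step sizes. For Lipschitz objectives, Shamir and Zhang [4] proved an $O(\ln m/\sqrt m)$ bound, and Harvey *et al.* [5] showed that it is tight. The role of the dimension is studied in [6]. For smooth losses with a common minimizer, the last iterate converges at a polynomial rate [7], and indeed at nearly $1/m$ [8]. A deterministic counterexample for updates based on unrestricted convex lower models appears in [9].

The passive-aggressive step size depends on the current loss, and coincides with the capped stochastic Polyak step [10]. The closest lower bound that we know is due to Zamani and Glineur [11], who show that the last iterate of the deterministic Polyak method has worst-case error of order $m^{-1/4}$. Fluctuations of passive-aggressive iterates also motivate the ensemble method of [12]. Our lower bounds do not decay with $m$ when $k$ and $C$ are fixed. They hold for the alignment cost itself, and for all iterates in the window at once.

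We borrow the suffix argument of [4] for the upper bounds. The lower bounds borrow the use of a fresh coordinate in each round [13], the accumulation of a harmonic sum [5], and nearly lossless motion along quarter circles by projections [14]. The new ingredient is a relay between types of examples, which postpones a large move of the weight vector until the end of training.

Section II defines the problem and Section III states the bounds. Section IV constructs the hard distributions, and Section V concludes. The proofs are in the Appendix.

## II. The Alignment Problem

An example $z=(\bar{\mathbf x},\bar e,\bar y)$ consists of frames $\mathbf x_1,\dots,\mathbf x_T$, a sequence of $K$ events, and their true start times $1\le y_1<\dots<y_K\le T$. As in [1], the cost of predicting $\bar y'$ is

$$\gamma(\bar y,\bar y')=\frac1K\,\bigl|\{i:|y_i-y_i'|>\epsilon\}\bigr|,$$

where $\epsilon$ is a tolerance. The feature map has the form

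$$\boldsymbol\phi(\bar{\mathbf x},\bar e,\bar y')=\sum_{i=1}^K\boldsymbol\psi(\bar{\mathbf x},\bar e,y'_{i-1},y'_i,y'_{i+1})\in\mathbb R^n,$$

with $y'_0=0$ and $y'_{K+1}=T+1$, and it satisfies $\|\boldsymbol\phi\|\le1/2$. We abbreviate it to $\boldsymbol\phi(\bar y')$. A vector $\mathbf w$ predicts a maximizer of $\mathbf w\cdot\boldsymbol\phi(\bar y')$, and $\mathrm{risk}(\mathbf w)$ is the expected cost of this prediction. The hinge loss is

$$\ell(\mathbf w;z)=\max_{\bar y'}\bigl\{\gamma(\bar y,\bar y')+\mathbf w\cdot(\boldsymbol\phi(\bar y')-\boldsymbol\phi(\bar y))\bigr\}.\tag{1}$$

It is convex and 1-Lipschitz, and it is at least the cost of the prediction. A distribution is *$B$-separable* if some $\mathbf w^\star$ with $\|\mathbf w^\star\|\le B$ has zero hinge loss almost surely.

The algorithm of [1] starts from $\mathbf w_1=\mathbf 0$ and receives i.i.d. examples $z_1,z_2,\dots$. Let $\ell_t=\ell(\mathbf w_t;z_t)$, and let $\mathbf g_t$ be the feature difference that attains the maximum in (1). The update is

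$$\mathbf w_{t+1}=\mathbf w_t-\tau_t\mathbf g_t,\qquad \tau_t=\min\{C,\ \ell_t/\|\mathbf g_t\|^2\},\tag{2}$$

with $\tau_t=0$ if $\ell_t=0$. On separable data, $\mathbf g_t=\mathbf 0$ implies $\ell_t=0$. Ties are not specified in [1]. In both maximizations we break them in favor of the smallest $y'_K$. Our upper bounds hold for any rule.

## III. The Price of a Short Validation Window

Even a perfect validation procedure, restricted to the last $k$ iterates, has risk

$$\min_{m-k<t\le m}\mathrm{risk}(\mathbf w_t).\tag{3}$$

Conversely, a validation set of size $m_v$ comes within $O(\sqrt{\ln(2k)/m_v})$ of (3) with probability $0.99$, by Hoeffding's inequality. Ending the window at $\mathbf w_{m+1}$ amounts to replacing $m$ by $m+1$.

Let $R_K=R_K(m,k,C,B)$ be the supremum of the median of (3) over all dimensions, tolerances, feature maps, and $B$-separable distributions with $K$ events. Let $R=\sup_KR_K$. Throughout,

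$$c=\min\{C,1\},$$

and $\lesssim$, $\gtrsim$, and $\asymp$ hide absolute constants.

*Theorem 1:* There is an absolute constant $B_0\ge1$ such that, for all $B\ge B_0$, $C>0$, and $1\le k\le m$,

$$R_1\asymp\min\left\{1,\ \frac{B^2}{cm}+c\ln\Bigl(1+\frac{B^2}{1+c^2k}\Bigr)\right\}.\tag{4}$$

The next theorem allows any number of events, as the analysis in [1] does.

*Theorem 2:* Under the same conditions,

$$R\asymp\min\left\{1,\ \frac{B^2}{Cm}+C\ln\Bigl(1+\frac{B}{C\sqrt k}\Bigr)\right\}.\tag{5}$$

Each bound on (3) is proved with probability at least $3/4$. The hard distributions depend on $(m,k,C,B)$, and have $n=m+O(\log m)$ and $\epsilon\le8m$. In both theorems, the second summand does not involve $m$.

*Corollary 1:* Fix $B\ge B_0$, and let the hidden constants depend on $B$.

1. If $C\ge1$, then $R_1\asymp1/k$.
2. We have $\inf_CR_1\asymp\min\{1/k,\,1/\sqrt m\}$.
3. If $C=1/\sqrt m$, then $R\asymp\ln(2m/k)/\sqrt m$.
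4. If $k$ is also fixed and $m\ge2$, then $\inf_CR\asymp\sqrt{\ln m/m}$.

Thus, with one event, the rate $1/m$ requires a window containing a constant fraction of all the iterates. After $C$ is tuned, a window of size $\sqrt m$ is no better than a window of size one.

To compare with [1, Theor. 2], take $C=1/\sqrt m$. On $B$-separable data the optimal SVM objective is at most $B^2/2$. At constant confidence, that theorem therefore gives risk $O(B^2/\sqrt m)$ once the validation set is large. By part 3, this rate survives the shortcut only if $k=\Omega(m)$. By part 4, no other choice of $C$ restores it for $k=50$.

## IV. Hard Distributions

### A. Examples With Prescribed Losses

Take $K=1$, $T=2\epsilon+1$, and $\boldsymbol\phi(y')=\mathbf x_{y'}$. We identify vectors with linear forms in $\mathbf w$. Choose a flag $\delta\in\{0,1\}$, a *private form* $\mu$, and forms $\sigma_1,\dots,\sigma_\epsilon$.

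The first $\epsilon$ frames are $\mu+\sigma_1,\dots,\mu+\sigma_\epsilon$. The true start time is $T$ if $\delta=1$ and $\epsilon+1$ if $\delta=0$, and its frame is zero. The remaining frames are $\sigma_1,\dots,\sigma_\epsilon$, in this order. The first $\epsilon$ positions have cost $\delta$, and all others have cost zero. Writing $H=\max_i\sigma_i$, we obtain

$$\ell(\mathbf w;z)=\bigl[\,[\delta+\mu(\mathbf w)]_++H(\mathbf w)\bigr]_+.\tag{6}$$

When the loss is positive, the update uses the first maximizing $\sigma_i$. It also uses $\mu$ exactly when $\delta+\mu(\mathbf w)\ge0$. If $H(\mathbf w)\ge0$, then

$$\mathbf w\text{ misaligns }z\quad\Longleftrightarrow\quad\delta=1\text{ and }\mu(\mathbf w)\ge0.\tag{7}$$

Two such examples account for the first summand of (4).

*Lemma 1:* For all sufficiently large $B$ and all $m$ and $C$, there is a $B$-separable distribution of examples of the form (6) such that, with probability at least $3/4$, each of $\mathbf w_1,\dots,\mathbf w_m$ has risk $\gtrsim\min\{1,B^2/(cm)\}$.

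### B. A Relay

The idea of the main construction is as follows. Round $t$ uses a fresh coordinate $v_t$, so these coordinates act as a clock. A large coefficient on $v_t$ inflates $\|\mathbf g_t\|$ and brakes the step (2). We can thus release each type of example at a chosen time.

The released types carry a vector from one coordinate axis to the next, through many small projections. Each level of this relay is faster than the preceding one, and the total loss of length is bounded. The last level is quick, and it moves $\mathbf w$ to a place where another type of example is misaligned.

Let $A$ be a sufficiently large absolute constant, and let $D_0$ be sufficiently large in terms of $A$. Assume that

$$D\ge D_0,\qquad0<h\le c/A^4,\qquad\Lambda=\frac{D^2}{ch},\qquad m\ge16A^4\Lambda.\tag{8}$$

Put $N=\lfloor\Lambda\rfloor$. Let $J\ge1$ be the largest integer with $A^3(16A)^J\Lambda\le m$.

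The coordinates of $\mathbf w$ are $b$, $\zeta$, $\mathbf u=(u_0,\dots,u_J)$, and $v_1,\dots,v_m$. With $X=D^{3/4}$, define

$$\beta=\frac b{AD},\qquad\xi=\frac\zeta X,\qquad\rho=\frac{40u_0}D-2\beta,\qquad\chi=\max\{\xi,-\beta\}-2\beta.$$

Let $\mathbf e_j$ be the unit vector of $u_j$. For $1\le j\le J$, put

$$M_j=2^{j+2},\qquad\theta_j=\frac\pi{2M_j},\qquad G_j=\frac h{A^jD},\qquad\boldsymbol\nu_{j,i}=\sin(i\theta_j)\mathbf e_j-\cos(i\theta_j)\mathbf e_{j-1}.$$

The distribution has the following types of examples. It comes in two variants, I and II.

| Type | $\delta$ | Private form | Probability |
|---|---|---|---|
| Relay type $(j,i)$, $1\le i\le M_j$ | 0 | $G_j\,\boldsymbol\nu_{j,i}\cdot\mathbf u$ | $4^{-j}/A$ |
| $\mathsf V$ | 1 | $\rho$ in variant I, $-\xi$ in variant II | $p$ |
| $\mathsf S_1$ | 1 | $-(b+u_J)/D$ | half of the rest |
| $\mathsf S_2$ | 1 | $-\beta$ | half of the rest |

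Call the first $N$ rounds the *opening* and the last $N$ rounds the *closing*. Each relay type $(j,i)$ receives a *slot* of $\lceil A^2(8A)^j\Lambda\rceil$ consecutive rounds. The slots follow one another in order of decreasing $j$ and then increasing $i$, and the last one ends at round $m-N$. The slots with a given $j$ form *level* $j$.

Levels $1,\dots,j$ together occupy at most $16A^2(16A)^j\Lambda$ rounds. In particular, the relay starts after the opening. The rounds of the opening, level 1, and the closing are called *special*. There are $O(A^3\Lambda)$ of them.

With $\eta=G_J/m$, the function $H$ of type $z$ is

$$H_z=\eta v_1+q[\rho]_++\max_{1\le t\le m}\Bigl\{\sum_{s<t}\alpha_sv_s+\max\{P_t\chi,P_m\chi\}-a_{z,t}v_t\Bigr\}.\tag{9}$$

The parameters $q$ and $P_t$ are nonnegative, so this is a maximum of $\epsilon=8m$ linear forms. We list them by increasing index $t$. We set $a_{z,t}=\sqrt{4G_jD/c}$ if $z=(j,i)$ and $t$ is in its slot. Otherwise $a_{z,t}=1/4$, except as stated in variant II.

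*Variant I:* Set $q=\alpha_s=P_t=0$ and $p=h/A^5$.

*Variant II:* This variant supplies the logarithm. It assumes $C\le1$, $h=C/A^4$, and a parameter $\lambda$ with

$$10\le\lambda\le\min\{10/C,\ \tfrac14\ln D,\ \ln(N/k)\}.\tag{10}$$

Put $a=A^{-5}$ and $L=\lceil Ne^{-\lambda}\rceil\ge k$. For closing rounds $s$, set $a_{z,s}=a$ for all $z$, and set $\alpha_s=a/(2(m-s+L))$. For other rounds set $\alpha_s=0$. Finally, let

$$q=\frac h{A^4},\qquad P_t=\frac{Ca}8\sum_{s<t}\alpha_s,\qquad p=\frac{Ca^2\lambda}{128}.$$

*Lemma 2:* Assume (8) and $k\le N$. Each variant is $2AD$-separable and has $\|\boldsymbol\phi\|\le1/2$. With probability at least $3/4$, each of the last $k$ iterates has risk at least $p$. In variant I, on the same event, $\mathbf w_t$ has zero risk whenever $t$ is not special.

The example in the Introduction is variant I with $C=1$, $D=D_0$, and $h=A^{-4}$.

## V. Conclusion

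We determined the worst-case cost of validating only the last iterates of the large margin alignment algorithm on separable data. At a fixed $C$, a short window leaves a risk that no amount of training data removes in the worst case. Lowering $C$ reduces this risk, but does not recover the rates of full validation.

These results do not contradict the experiments of [1], whose speech aligner has seven features and a tolerance of one frame. We have not optimized the constants, and the corresponding question for a fixed dimension and tolerance is not settled here.

## Appendix

### Proof of the Upper Bounds in Thms. 1 and 2

The step $\tau_t$ minimizes $-2s\ell_t+s^2\|\mathbf g_t\|^2$ over $s\in[0,C]$, and $\mathbf g_t$ is a subgradient of norm at most 1. Hence, for every $\mathbf w$ and every $s\in[0,C]$,

$$\|\mathbf w_{t+1}-\mathbf w\|^2\le\|\mathbf w_t-\mathbf w\|^2-2s\ell_t+s^2+2C\ell(\mathbf w;z_t).\tag{11}$$

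Taking $s=0$ shows that $\|\mathbf w_t-\mathbf w^\star\|\le B$ for all $t$.

Let $F(\mathbf w)=\mathbb E_z\ell(\mathbf w;z)$, and let $\bar F_r$ be the average of $\mathbb EF(\mathbf w_t)$ over $m-r<t\le m$. Summing (11) over these rounds with $\mathbf w=\mathbf w^\star$ gives

$$\bar F_r\le\frac{B^2}{2sr}+\frac s2\qquad(0<s\le C).\tag{12}$$

Following [4], sum instead with $s=C$ and $\mathbf w=\mathbf w_{m-r+1}$. This gives $\bar F_r\le\mathbb EF(\mathbf w_{m-r+1})+C/2$, and so $\bar F_{r-1}\le\bar F_r+C/(2(r-1))$. Consequently, $\bar F_k\le\bar F_r+C\ln(r/k)$ for $k\le r\le m$.

If $k<B^2/C^2$, combine this with (12) for $s=C$ and $r=\min\{m,\lceil B^2/C^2\rceil\}$. Otherwise use (12) with $r=k$ and $s=B/\sqrt k$. In both cases,

$$\bar F_k\lesssim\frac{B^2}{Cm}+C\ln\Bigl(1+\frac B{C\sqrt k}\Bigr).\tag{13}$$

Since $\mathrm{risk}\le F$, Markov's inequality proves the upper bound in Theorem 2.

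Now let $K=1$. Apply (11) with $\mathbf w=\mathbf w^\star$, taking $s=c$ in rounds with a wrong prediction and $s=0$ in the others. Each wrong prediction has $\ell_t\ge1$ and lowers the squared distance by at least $c$. The expected average risk of the last $k$ iterates is therefore at most $B^2/(ck)$. This proves the upper bound in (4) when $c^2k\ge B^2$.

Suppose that $c^2k<B^2$. If $C\ge1$, the right side of (4) is $\gtrsim1$. If $C<1$ and $C^2k\ge1$, the bound follows from (13). It remains to treat $C^2k<1$, where we show that, with probability at least $3/4$,

$$\mathrm{risk}(\mathbf w_m)\lesssim\Phi:=\frac{B^2}{Cm}+C\ln(1+B^2).$$

Let $\theta=M\Phi$ for a large constant $M$, and let $r=\min\{m,\lceil1/(64C\theta)\rceil\}$. By (12) if $r=m$, and by (13) otherwise,

$$\bar F_r\lesssim\Phi+C\ln\bigl(1+8B\sqrt{\theta/C}\bigr)\lesssim\Phi+\sqrt{C\theta}\lesssim\sqrt M\,\Phi.$$

For large $M$, Markov's inequality shows that, with probability at least $7/8$, some $t\in(m-r,m]$ has $F(\mathbf w_t)\le\theta$. Let $t_0$ be the first such round.

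Condition on the examples before $t_0$ and apply (11) with $s=0$ and $\mathbf w=\mathbf w_{t_0}$. We get

$$\mathbb E\|\mathbf w_m-\mathbf w_{t_0}\|^2\le2C(r-1)\theta\le1/32.$$

So the distance is at most $1/2$ with conditional probability at least $7/8$. In that case, every example misaligned by $\mathbf w_m$ has loss at least $1/2$ at $\mathbf w_{t_0}$. Hence $\mathrm{risk}(\mathbf w_m)\le2\theta$. ∎

In the next two proofs, the constants in $O(\cdot)$ do not depend on $A$ or $D$.

### Proof of Lemma 1

Use coordinates $b,u,v_1,\dots,v_m$, and let $\sigma_t=-v_t/4$. There are two types, both with $\delta=1$. Type $\mathsf S$ has private form $-(b+u)/B$. Type $\mathsf V$ has private form $(3u-b)/B$ and probability $p=\min\{1,B^2/(cm)\}/A^2$. The vector with $b=B$ and all other coordinates zero has zero loss.

Before each round, all $v_s$ are nonnegative and at least one is zero, so $H=0$. Since $\|\mathbf w_t\|\le2B$, we have $\ell_t=O(1)$. Every nontrivial update has $1/4\le\|\mathbf g_t\|\le1/2$, so $\tau_t=O(c)$.

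Let $\Sigma_{\mathsf S}$ and $\Sigma_{\mathsf V}$ be the sums of the steps taken so far on each type. The two private forms have values

$$\mu_{\mathsf S}=\frac{2(\Sigma_{\mathsf V}-\Sigma_{\mathsf S})}{B^2},\qquad\mu_{\mathsf V}=\frac{2(\Sigma_{\mathsf S}-5\Sigma_{\mathsf V})}{B^2}.$$

While $\Sigma_{\mathsf S}\le B^2/4$, each $\mathsf S$ round has $\ell_t\ge1/2$ and $\tau_t\ge c$.

Let $V_t$ count the occurrences of $\mathsf V$ in the first $t$ rounds. Markov's inequality, and the maximal inequality for the reverse martingale $V_t/t$, show that with probability at least $1-2/A$,

$$V_t\le\frac1A\min\{t,B^2/c\}\quad\text{for all }t\le m.$$

On this event, after $t$ rounds, $\Sigma_{\mathsf S}\ge\min\{ct/2,B^2/4\}$ and $\Sigma_{\mathsf V}=O(\min\{ct,B^2\}/A)$. Thus $\mu_{\mathsf V}\ge0$ throughout. By (7), every iterate misaligns $\mathsf V$. ∎

### Proof of Lemma 2

*Admissibility.* In variant II, (10) gives $D\le L\le2Ne^{-\lambda}\le N/2$. Comparing sums with integrals,

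$$\|\boldsymbol\alpha\|^2\le\frac{a^2}{2L},\qquad P_m\le\frac{Ca^2(\lambda+1)}{16}\le a^2,\qquad\sum_tP_t\le\frac{Ca^2N}{16},\tag{14}$$

and

$$P_t\ge\frac{Ca^2}{16}\ln\frac N{3L}\ge\frac{Ca^2\lambda}{32}=4p\qquad(t>m-2L).\tag{15}$$

In both variants, the relay types and $\mathsf V$ have total probability $O(1/A)$. Each nonzero frame is $-a_{z,t}v_t$ plus a form of norm $O(D^{-1/2})$, so its norm is at most $1/2$.

Take $b=AD$, $\zeta=X$, and all other coordinates zero. Then $\beta=\xi=1$, $\rho=-2$, and $\chi=-1$, so every loss is zero. This vector has norm at most $2AD$.

*The good event.* We condition on the following four events.

- (E1) The first example has type $\mathsf S_1$ or $\mathsf S_2$.
- (E2) Type $\mathsf S_1$ occurs at least $D^2/c$ times in the first $\lceil4D^2/c\rceil$ rounds. Type $\mathsf S_2$ occurs at least $(AD)^2/c$ times in the opening.
- (E3) Each type $(j,i)$ occurs at least $\frac A2(2A)^j\Lambda$ times in its slot.
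- (E4) In variant I, $\mathsf V$ occurs at most $D^2/(Ac)$ times in special rounds. In variant II, it occurs at most $pd+20\sqrt N$ times in every interval of $d$ closing rounds.

Event (E1) fails with probability $O(1/A)$. So do (E2) and (E3), by Chernoff's bound and a union bound. In variant I, the count in (E4) has mean $O(pA^3\Lambda)=O(D^2/(A^2c))$, and Markov's inequality applies. In variant II, Kolmogorov's inequality bounds the failure probability by $0.01$. The intersection therefore has probability at least $3/4$. The rest of the proof is deterministic.

*A reference path.* For a round with $z_t=(j,i)$, define

$$\Pi_t(\mathbf u)=\mathbf u-\kappa_t[\boldsymbol\nu_{j,i}\cdot\mathbf u]_+\boldsymbol\nu_{j,i},\qquad\kappa_t=\tau_tG_j^2/\ell_t.$$

Step 1 below shows that $\ell_t>0$ and $\kappa_t\le G_j^2/a_{z_t,t}^2\le1$. Thus $\Pi_t$ is a convex combination of the identity and a projection onto a halfspace, and is nonexpansive. Call the round *active* if it lies in the slot of $z_t$.

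The reference point $\tilde{\mathbf u}$ starts at zero and changes only in three ways.

- In an opening round that uses the private form of $\mathsf S_1$, it gains $(\tau_t/D)\mathbf e_J$, as $\mathbf u$ does. We write $U\mathbf e_J$ for the sum of these gains.
- In an active round, it is replaced by $\Pi_t(\tilde{\mathbf u})$.
- At the end of slot $(j,i)$, it is projected onto the hyperplane orthogonal to $\boldsymbol\nu_{j,i}$.

During level $j$, the reference point stays in the nonnegative quadrant spanned by $\mathbf e_j$ and $\mathbf e_{j-1}$, and its norm does not increase. Each slot turns it by $\theta_j$ toward $\mathbf e_{j-1}$ and multiplies its norm by $\cos\theta_j$. After the relay it equals $U'\mathbf e_0$, where

$$U'=U\prod_j(\cos\theta_j)^{M_j}\ge U\Bigl(1-\sum_j\frac{\pi^2}{8M_j}\Bigr)\ge\frac{2U}3.\tag{16}$$

*Invariants.* We prove by induction that $\mathbf w_t$ has the following properties.

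- (I1) We have $v_s>0$ for $s<t$, $v_s=0$ for $s\ge t$, and $v_1\le5$. In variant II, $v_s\ge Ca/2$ for closing rounds $s<t$.
- (I2) We have $0\le\beta\le5/4$ and $\xi\le5/4$.
- (I3) We have $\|\tilde{\mathbf u}\|\le D$ and $\|\mathbf u-\tilde{\mathbf u}\|\le D/1000$.

They hold at $t=1$, and they imply $|\rho|\le50$ and $\chi\ge-4$. Assume that they hold up to the current iterate. Steps 1–4 describe the rounds up to the current one, and recover the invariants for the next iterate.

*Step 1: The clock.* At $\mathbf w_t$, let $E_s$ be the term with index $s$ in the maximum in (9). For $s>t$,

$$E_s-E_t=(P_s-P_t)\min\{\chi,0\}\le0.$$

For $s<t$, (I1) gives

$$E_t-E_s=a_{z,s}v_s+\sum_{s\le i<t}\alpha_i\Bigl(v_i+\frac{Ca}8\min\{\chi,0\}\Bigr)>0.$$

So $t$ is the first maximizing index. The same estimate shows that $E_t\ge0$. Hence, for every type $z$,

$$H_z(\mathbf w_t)\ge\eta v_1+q[\rho]_+\ge0.\tag{17}$$

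Thus $\ell_t>0$ for $t\ge2$, while $\ell_1=1$ by (E1). Round $t$ therefore uses a form with index $t$. It makes $v_t$ positive and leaves later clock coordinates at zero.

*Step 2: Step sizes.* No frame has a positive coefficient on $b$, so $\beta$ never decreases. While $\beta\le3/4$, an $\mathsf S_2$ round has $\ell_t\ge1/4$ and $\tau_t\ge c$, and it raises $\beta$ by at least $c/(AD)^2$. By (E2), $\beta\ge3/4$ after the opening. From then on $\chi<0$, and the private form of $\mathsf S_1$ is not used.

In a nonspecial round, $\tilde u_0=0$, so $\rho\le0.04-1.5<-1$. Then $H_z=\eta v_1$, and the form selected from (9) is $\eta v_1-a_{z,t}v_t$. In variant I, the private form of $\mathsf V$ is not used in such a round. In level 1, the only further contribution from (9) is $q[\rho]_+$.

In an active round of level $j$, it follows that $\ell_t\le2G_jD$. The part of $\mathbf g_t$ outside the coordinate $v_t$ has norm $O(G_j)$, so $a_{z_t,t}^2\le\|\mathbf g_t\|^2\le2a_{z_t,t}^2$. Consequently,

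$$\tau_t=\frac{\ell_t}{\|\mathbf g_t\|^2}\le\frac c2,\qquad\kappa_t\ge\frac{cG_j}{8D}=\frac1{8A^j\Lambda}.\tag{18}$$

In every round, $\tau_t=O(c)$. This is immediate if $C\le1$. If $C>1$, we are in variant I, where every round that is not active has $\ell_t=O(1)$ and $\|\mathbf g_t\|\ge1/5$.

*Step 3: Tracking the reference path.* Consider a round of type $(j,i)$ between the opening and the closing. Its loss is $\ell_t=G_j[\boldsymbol\nu_{j,i}\cdot\mathbf u]_++H_{z_t}$. Its private form therefore moves $\mathbf u$ to $\Pi_t(\mathbf u)$, up to a remainder of norm at most

$$(\tau_t/\ell_t)G_jH_{z_t}\le G_jH_{z_t}/a_{z_t,t}^2\le cH_{z_t}/D.$$

Since $\Pi_t$ is nonexpansive, $\|\mathbf u-\tilde{\mathbf u}\|$ can grow only through the following five sources.

1. Private relay forms in the opening and closing contribute $O(NcG_1)=O(D/A)$.
2. The remainders above and the term $q[\rho]_+$ contribute $O(c\eta/D)$ per round, and a further $O(cq/D)$ per special round. The total is $O(D/A)$.
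3. In variant I, the private form of $\mathsf V$ contributes $O(c/D)$ each time it is used. By (E4), the total is $O(D/A)$.
4. By (E3) and (18), the projections at the ends of slots contribute at most $\sum_jM_jD\exp(-A2^j/16)=O(D/A)$.
5. An inactive round of type $(j,i)$ between the opening and the closing contributes at most $\|\Pi_t(\tilde{\mathbf u})-\tilde{\mathbf u}\|\le16G_j^2D$.

The fifth contribution is zero unless $\tilde u_j>0$. For $j<J$, this happens only in levels $j+1$ and $j$. For $j=J$, we use $m<A^3(16A)^{J+1}\Lambda$. In either case it happens in at most $A^3(16A)^{j+1}\Lambda$ rounds. The total is at most

$$\sum_j16G_j^2D\,A^3(16A)^{j+1}\Lambda=256\,\frac{A^4h}c\,D\sum_j\Bigl(\frac{16}A\Bigr)^j=O(D/A).$$

Thus $\|\mathbf u-\tilde{\mathbf u}\|=O(D/A)$, which is at most $D/1000$ for large $A$.

Next, $U\le b$. The value $U$ increases only when $b+u_J\le D$, and hence only when $U\le0.51D$. One increase is $O(1/D)$, so $U\le D$. This proves (I3).

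We also claim that $U\ge D/5$ after the opening. During the first $\lceil4D^2/c\rceil$ rounds, all contributions to $b$ other than $U$ are $O(c/(AD))$ per round, and total $O(D/A)$. If $U$ stayed below $D/5$, then $b+u_J\le D/2$ throughout these rounds. Each $\mathsf S_1$ round would have $\tau_t\ge c$, and (E2) would give $U\ge D$, a contradiction.

By (16) and (I3), in every closing round we therefore have

$$u_0>D/8\quad\text{and}\quad\rho>1.\tag{19}$$

*Step 4: The remaining invariants.* Round 1 sets $v_1$ to a value in $[c/5,5]$. Later rounds lower it by a total of $O(mc\eta)=O(c/D)$, so it stays positive.

In a closing round of variant II, (17) and (19) give

$$\ell_t\ge q=C/A^8\ge2Ca^2\ge C\|\mathbf g_t\|^2.$$

Hence $\tau_t=C$, and $v_t$ is set to $Ca$. Later rounds lower it by at most $(m-t)C\alpha_t\le Ca/2$. No other clock coordinate changes after its own round. This proves (I1).

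The value $\xi$ increases only through the private form of $\mathsf V$ in variant II. This requires $\xi\le1$, and the increase is at most $1/X^2$.

The private forms of $\mathsf S_1$ and $\mathsf S_2$ are used only when $\beta\le1$. The case $\chi\ge0$ also requires $\beta\le1$. Any single round raises $\beta$ by $O(1/D^2)$. The other increases come from $q[\rho]_+$, from $\mathsf V$ in variant I, and from $P_t\chi$. By (E4) and (14), they total

$$\frac{O(c)}{(AD)^2}\Bigl(qA^3\Lambda+\frac{D^2}{Ac}+\sum_tP_t\Bigr)=O(A^{-3}).$$

This proves (I2) and completes the induction.

*Step 5: The risk.* In variant I, (7), (17), and (19) show that each of the last $N\ge k$ iterates misaligns $\mathsf V$. In a nonspecial round, the private forms of $\mathsf S_1$, $\mathsf S_2$, and $\mathsf V$ are all negative, so the risk is zero.

In variant II, consider a round $t>m-2L$ that begins with $\xi>-1/2$. Then $\xi>-\beta$ and $\chi<0$, so the selected form contains $P_t\xi$. By (15), the change in $\xi$ is at most

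$$\frac C{X^2}\bigl(\mathbf 1[z_t=\mathsf V]-4p\bigr).$$

By (E4), the change over $d$ consecutive such rounds is at most

$$\frac{20C\sqrt N}{X^2}-\frac{3pCd}{X^2}.\tag{20}$$

The first term is at most $20A^2/\sqrt D\le1/8$. Also, $L\ge ND^{-1/4}$ and $C^2N\ge D^2$, so

$$\frac{3pCL}{X^2}\ge\frac{a^2D^{1/4}}5\ge2.$$

Since $\xi\le5/4$ at $\mathbf w_{m-2L+1}$, it follows that $\xi\le-1/2$ at some $\mathbf w_t$ with $m-2L<t\le m-L+1$. Any later excursion above $-1/2$ starts at a value of at most $-1/2+1/X^2$. By (20), it rises by at most a further $1/8$. Thus $\xi<0$ at each of the last $L\ge k$ iterates, and all of them misalign $\mathsf V$. ∎

### Proof of the Lower Bound in Thm. 1

The constants $A$ and $D_0$ are now fixed. Take $B_0\ge2AD_0$ large enough for Lemma 1, and put

$$D=\min\Bigl\{\frac B{2A},\ \frac{c\sqrt m}{4A^4}\Bigr\},\qquad Y=\frac{D^2}{1+c^2k}.$$

The second summand of (4) is $c\ln(1+YB^2/D^2)$. If $D=B/(2A)$, it is at most $4A^2c\ln(1+Y)$. Otherwise it is at most

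$$c\ln(1+Y)+\frac{cB^2}{D^2}=c\ln(1+Y)+\frac{16A^8B^2}{cm}.$$

By Lemma 1, it suffices to prove that $R_1\gtrsim\min\{1,c\ln(1+Y)\}$.

If $D<D_0$, then $c^2m\lesssim1$ and $c\ln(1+Y)\lesssim c\lesssim1/(cm)$. If $m<16A^4k$, then $c\ln(1+Y)\le D^2/(ck)\lesssim B^2/(cm)$. Lemma 1 settles both cases.

Otherwise take $h=\min\{c/A^4,D^2/(ck)\}$. Then $\Lambda=\max\{A^4D^2/c^2,k\}$, so (8) holds and $k\le N$. Variant I gives $R_1\gtrsim h\gtrsim c\min\{1,Y\}$. This suffices if $C>1$ or $Y\le e^{80}$.

In the remaining case, $C\le1$ and $h=C/A^4$. Set $\lambda=\min\{10/C,\frac18\ln Y\}$. Since $e^{80}<Y\le\min\{D^2,N/k\}$, condition (10) holds. Variant II gives

$$R_1\gtrsim C\lambda\gtrsim\min\{1,C\ln(1+Y)\}.$$ ∎

### Proof of the Lower Bound in Thm. 2

An example from Section IV-A can be given $K$ events as follows. Prepend $K-1$ zero frames, so that $T=K+2\epsilon$. Let the original event be the last one, and set $y_i=i+\epsilon$ for $i<K$. Use $\boldsymbol\phi(\bar y')=\mathbf x_{y'_K}$, which has the required form with $\boldsymbol\psi=\mathbf x_{y'_i}\mathbf 1[y'_{i+1}=T+1]$.

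Every timing sequence satisfies $i\le y_i'\le i+2\epsilon$, so the first $K-1$ events are always within tolerance. All costs are therefore divided by $K$. By (1) and (2), the vectors $K\mathbf w_t$ are the iterates of the one-event problem with parameter $KC$. A separator of norm $KB$ for that problem gives a separator of norm $B$ for the new one.

With $c'=\min\{KC,1\}$, the distributions in the preceding proof thus give

$$R_K\gtrsim\frac1K\min\Bigl\{1,\ c'\ln\Bigl(1+\frac{K^2B^2}{1+c'^2k}\Bigr)\Bigr\}.\tag{21}$$

Let $\omega=B/(C\sqrt k)$, $\Psi=C\ln(1+\omega)$, and $K=\lceil1/\Psi\rceil$. We show that the minimum in (21) is $\gtrsim1$. The fraction inside its logarithm is at least $K^2B^2/(2k)$.

If $KC\ge1$, then $c'=1$, and this fraction is at least $1/2$ because $\Psi\le B/\sqrt k$.

If $KC<1$, then $c'=KC\ge1/\ln(1+\omega)$. The fraction is at least $c'^2\omega^2/2\ge\omega/2$, since $\ln(1+\omega)\le\sqrt\omega$. Finally, $c'\ln(1+\omega/2)\ge1/2$.

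Hence $R\gtrsim1/K\gtrsim\min\{1,\Psi\}$. Lemma 1 gives $R\gtrsim\min\{1,B^2/(Cm)\}$, and (5) follows. ∎

### Proof of Corollary 1

For fixed $B$, the sum in (4) has order $1/(cm)+\min\{c,1/(ck)\}$. This gives parts 1 and 2. Part 3 follows by substitution in (5).

For fixed $k$, the sum in (5) has order $1/(Cm)+C\ln(1+1/C)$. If $C\le m^{-1/4}$, this is at least $1/(Cm)+\frac C4\ln m\ge\sqrt{\ln m/m}$. If $C>m^{-1/4}$, it is $\gtrsim m^{-1/4}$, because its second term is increasing in $C$. The choice $C=1/\sqrt{m\ln m}$ attains the order in part 4. ∎
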